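# A short proof of strong convergence for the inexact Halpern-type proximal point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A$ be a maximal monotone operator with a zero in a real Hilbert space, and let $J_\beta=(I+\beta A)^{-1}$. We give a short proof that the iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)J_{\beta_n}x_n+e_n$, with $\alpha_n\in(0,1)$ and $\beta_n>0$, converges strongly to the zero of $A$ nearest to $u$. We assume that $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\alpha_n/\beta_n^2\to0$, and that $\|e_n\|$ is either summable or $o(\alpha_n)$. This contains the main convergence theorems of Boikanyo and Moroşanu (2011). The proof estimates each exact step by the value of a quadratic penalty problem, so it needs neither a bound on the iterates nor any subsequence of them. The condition $\alpha_n/\beta_n^2\to0$ cannot be replaced by boundedness of this ratio, but for subdifferentials it can be replaced by $\alpha_n/\beta_n\to0$.

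**Keywords** Proximal point algorithm · Halpern iteration · Monotone operator · Quadratic penalty · Strong convergence

**Mathematics Subject Classification** 47J25 · 47H05 · 47H09

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $A:D(A)\subset H\to2^H$ is a maximal monotone operator, identified with its graph. Thus $(y,a)\in A$ if and only if

$$\langle y-y',a-a'\rangle\ge0\quad\text{for all }(y',a')\in A. \tag{1}$$

For $\beta>0$, the resolvent $J_\beta=(I+\beta A)^{-1}$ is a nonexpansive map of $H$ into itself, and its fixed points form the closed convex set $F=A^{-1}(0)$ (see [9]). When $F\neq\emptyset$, we write $P_Fu$ for the point of $F$ nearest to $u$.

Combining proximal steps with the anchored iteration of Halpern [6], and allowing errors $e_n\in H$, gives the algorithm

$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{\beta_n}x_n+e_n,\qquad n\ge0, \tag{2}$$

where $u,x_0\in H$, $\alpha_n\in(0,1)$ and $\beta_n>0$. The usual control conditions are

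$$\text{(C1)}\ \lim_{n\to\infty}\alpha_n=0,\qquad \text{(C2)}\ \sum_{n=0}^\infty\alpha_n=\infty,$$

$$\text{(E)}\ \text{either }\sum_{n=0}^\infty\|e_n\|<\infty\ \text{ or }\ \lim_{n\to\infty}\frac{\|e_n\|}{\alpha_n}=0.$$

Suppose that $F\ne\emptyset$ and that these conditions hold. Kamimura and Takahashi [7] and Xu [14] proved that $x_n\to P_Fu$ when the errors are summable and $\beta_n\to\infty$. Boikanyo and Moroşanu [3] gave several criteria which also admit bounded $\beta_n$. Their Theorem 6 assumes $\liminf\beta_n>0$, $\beta_n^{-1}-\beta_{n-1}^{-1}\to0$, and

$$\text{either}\quad\frac{\alpha_n-\alpha_{n-1}}{\alpha_{n-1}\beta_n}\to0\quad\text{or}\quad\sum_{n=1}^\infty\frac{|\alpha_n-\alpha_{n-1}|}{\beta_n}<\infty .$$

Their Theorem 5 treats increasing $\beta_n$ under conditions of a similar kind. Both proofs compare consecutive iterates by means of the resolvent identity.

Wang and Cui [12] then showed that the conditions on consecutive parameters can be dropped: $\liminf\beta_n>0$ is enough. The exact iteration has since been treated under this hypothesis in uniformly convex and uniformly smooth Banach spaces [1] and in Hadamard spaces [4, 11]. The standard argument selects indices at which the distance to $P_Fu$ fails to decrease, using Maingé's lemma [8] or a relative of it. See [11, Theorem 3.4] for such a proof, and [2, Lemma 3.1] and [4, Lemma 2.2] for recent uses of related devices.

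Our purpose is to give a simpler proof. It uses only (C1), (C2), (E) and

$$\text{(R)}\ \lim_{n\to\infty}\frac{\alpha_n}{\beta_n^2}=0,$$

which follows from (C1) whenever $\liminf\beta_n>0$. One exact step of (2) subtracts two squares from the squared distance to $P_Fu$, one coming from the convex combination and one from the resolvent. Their sum is a multiple of

$$\|u-y\|^2+\lambda\|a\|^2,\qquad (y,a)\in A,\quad \lambda=\beta_n^2/\alpha_n .$$

This is the quadratic penalty function for minimizing $\|u-y\|^2$ subject to $0\in Ay$. We replace it by its infimum over the graph of $A$, a number which does not depend on the iterates.

The separate ingredients have precedents. Retaining the square from the convex combination is customary in CAT(0) spaces, see Saejung [10]. Dividing the other square by $\alpha_n$ in order to avoid Maingé's lemma is also a known device. We recall it from work on contraction-proximal algorithms, in particular [13], although we have not rechecked that attribution. Lemma 1 below is a case of a lemma of Xu [14], Lemma 2 is the classical convergence argument for penalty methods, and removing errors by comparison with the exact iteration is standard. What we add is the reading of the two squares together as a penalty function. Remark 2 lists the steps that this eliminates.

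In Sect. 4 the same argument is applied to convex minimization.

## 2 Preliminaries

We need two lemmas, and prove both.

**Lemma 1** *Let $\alpha_n\in(0,1)$ satisfy (C2), and let $s_n,c_n\ge0$ satisfy $s_{n+1}\le(1-\alpha_n)s_n+c_n$ for all $n$. If $\sum c_n<\infty$ or $c_n/\alpha_n\to0$, then $s_n\to0$.*

*Proof* Fix $\varepsilon>0$. Under either hypothesis, $r_n=\max\{c_n-\varepsilon\alpha_n,0\}$ is summable. Iterating the inequality $s_{n+1}-\varepsilon\le(1-\alpha_n)(s_n-\varepsilon)+r_n$ gives

$$s_n-\varepsilon\le s_N\prod_{k=N}^{n-1}(1-\alpha_k)+\sum_{k=N}^{\infty}r_k,\qquad n>N.$$

By (C2), the product tends to $0$ as $n\to\infty$. Letting $n\to\infty$ and then $N\to\infty$, we get $\limsup s_n\le\varepsilon$. □

**Lemma 2** *Let $F\ne\emptyset$, $u\in H$ and $d=\|u-P_Fu\|$. For $\lambda>0$ put*

$$m(\lambda)=\inf_{(y,a)\in A}\left\{\|u-y\|^2+\lambda\|a\|^2\right\}.$$

*Then $0\le m(\lambda)\le d^2$, and $m(\lambda)\to d^2$ as $\lambda\to\infty$.*

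*Proof* The function $m$ is nonnegative and nondecreasing, and the pair $(P_Fu,0)$ shows that $m\le d^2$. If its limit were less than $d^2$, there would be $0<\rho<d$ and pairs $(y_k,a_k)\in A$ with

$$\|u-y_k\|^2+k\|a_k\|^2\le\rho^2,\qquad k\ge1.$$

Then $a_k\to0$ strongly, and a subsequence of $\{y_k\}$ converges weakly to some $y$ with $\|u-y\|\le\rho$. Passing to the limit in (1) gives $(y,0)\in A$. So $y$ is a point of $F$ closer to $u$ than $P_Fu$, a contradiction. □

## 3 Main results

**Theorem 1** *Let $A$ be maximal monotone with $F=A^{-1}(0)\ne\emptyset$. Suppose that $\alpha_n\in(0,1)$, $\beta_n>0$ and $e_n\in H$ satisfy (C1), (C2), (E) and (R). Then, for all $u,x_0\in H$, the sequence $\{x_n\}$ defined by (2) converges strongly to $P_Fu$, and so does $\{J_{\beta_n}x_n\}$.*

*Proof* Write $p=P_Fu$, $d=\|u-p\|$ and $\lambda_n=\beta_n^2/\alpha_n$. Consider the exact iteration

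$$z_0=x_0,\qquad y_n=J_{\beta_n}z_n,\qquad z_{n+1}=\alpha_nu+(1-\alpha_n)y_n .$$

We have $z_n=y_n+\beta_na_n$ with $(y_n,a_n)\in A$, so

$$\|y_n-p\|^2=\|z_n-p\|^2-\beta_n^2\|a_n\|^2-2\beta_n\langle a_n,y_n-p\rangle, \tag{3}$$

and $\langle a_n,y_n-p\rangle\ge0$ by monotonicity. Hence

$$
\begin{aligned}
\|z_{n+1}-p\|^2
&=(1-\alpha_n)\|y_n-p\|^2+\alpha_nd^2-\alpha_n(1-\alpha_n)\|u-y_n\|^2\\
&\le(1-\alpha_n)\|z_n-p\|^2+\alpha_nd^2-\alpha_n(1-\alpha_n)\left(\|u-y_n\|^2+\lambda_n\|a_n\|^2\right)\\
&\le(1-\alpha_n)\|z_n-p\|^2+\alpha_n\left[d^2-(1-\alpha_n)m(\lambda_n)\right].
\end{aligned}
\tag{4}
$$

By Lemma 2, (C1) and (R), the square bracket is nonnegative and tends to $0$. Lemma 1 therefore gives $z_n\to p$.

Since $J_{\beta_n}$ is nonexpansive,

$$\|x_{n+1}-z_{n+1}\|\le(1-\alpha_n)\|x_n-z_n\|+\|e_n\|,$$

so $x_n-z_n\to0$ by (E) and Lemma 1. Thus $\|J_{\beta_n}x_n-p\|\le\|x_n-p\|\to0$. □

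**Corollary 1** *Theorem 1 remains true with (R) replaced by $\liminf_{n\to\infty}\beta_n>0$.*

*Proof* This condition and (C1) imply (R). □

*Remark 1* Each of Theorems 2–6 and Corollaries 1–2 of [3] assumes $F\neq\emptyset$, (C1), (C2), and (E) or its summable case. Each also has $\liminf\beta_n>0$. In their Theorem 2 this holds because $\beta_n$ has a positive limit, in their Theorem 5 because $\beta_n$ is positive and increasing, and in the others by hypothesis. Corollary 1 therefore contains all of these results. It also covers the prox-Tikhonov sequence $\{v_n\}$ of [3], since $v_{n+1}=J_{\beta_n}x_n$. Theorem 1 further allows $\beta_n\to0$, for example $\alpha_n=(n+2)^{-1}$ and $\beta_n=(n+2)^{-1/3}$.

*Remark 2* The shortest earlier argument known to us uses the division by $\alpha_n$ mentioned in Sect. 1. For the exact iteration it starts from $\|z_{n+1}-p\|^2\le(1-\alpha_n)\|z_n-p\|^2+\alpha_n\delta_n$, where

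$$\delta_n=2\langle u-p,z_{n+1}-p\rangle-\frac{1-\alpha_n}{\alpha_n}\|z_n-y_n\|^2 .$$

To obtain $\limsup\delta_n\le0$, one then

1. proves that the iterates are bounded;
2. rules out an infinite upper limit and chooses a subsequence attaining it;
3. deduces that $z_n-y_n\to0$ and $z_{n+1}-z_n\to0$ along that subsequence;
4. extracts a weak cluster point and shows that it lies in $F$;
5. applies the variational inequality characterizing $P_Fu$.

Proofs based on Maingé's lemma replace step 2 by a case distinction and a selection of indices. All these arguments also need a form of Lemma 1.

Of the five steps, only the fourth has a counterpart here, namely Lemma 2, which does not involve the algorithm. The others disappear because the two terms of the penalty function have the same sign. The single displayed inequality in the proof of Lemma 2 bounds $y_k$, forces $a_k\to0$, and puts the weak limit too close to $u$.

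The next example shows that (R) cannot be replaced by a bound on $\alpha_n/\beta_n^2$, however small.

*Example 1* Fix $c>0$. Regard $H=\mathbb C$ as a real Hilbert space, and take $Az=iz$, $u=1$, $x_0=0$ and $e_n=0$. Then $A$ is maximal monotone and $F=\{0\}$. With $\beta_n=\tan\theta_n$ and $\alpha_n=c\beta_n^2$, algorithm (2) reads

$$x_{n+1}=\alpha_n+(1-\alpha_n)\cos\theta_n\,\exp(-i\theta_n)\,x_n .$$

Choose the angles in consecutive blocks, indexed by $k\ge k_0$. Block $k$ consists of $k^2$ angles equal to $(2\pi-k^{-1/2})/k^2$, followed by one angle equal to $k^{-1/2}$. Take $k_0>c+\frac12$ so large that $\theta_n<\pi/2$ and $\alpha_n<1$ for all $n$. Then $|x_n|\le1$ for all $n$, and (C1) holds. At the last step of block $k$ we have

$$\alpha_n=\frac ck+O(k^{-2}),\qquad\cos\theta_n=1-\frac1{2k}+O(k^{-2}),$$

so (C2) holds as well.

Let $\xi_k$ be the iterate at the start of block $k$. Each of the first $k^2$ steps of this block is a rotation by $-\theta_n$, up to an error $O(k^{-4})$. Together they carry $\xi_k$ to $\exp(ik^{-1/2})\xi_k+O(k^{-2})$. The last step then gives

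$$\xi_{k+1}=\frac ck+\left(1-\frac{c+1/2}{k}\right)\xi_k+O(k^{-2}).$$

Put $\ell=c/(c+\frac12)$. Lemma 1, applied to $|\xi_k-\ell|$ with weights $(c+\frac12)/k$, shows that $\xi_k\to\ell\ne0$. Hence $\{x_n\}$ does not converge to $P_Fu$, although $\alpha_n/\beta_n^2=c$ for all $n$.

## 4 The case of a subdifferential

Let $\varphi:H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Its subdifferential $\partial\varphi$ is maximal monotone, and the zeros of $\partial\varphi$ are the minimizers of $\varphi$. In this case the term of (3) that we discarded can itself serve as the penalty. This gives a discrete counterpart of a result of Cominetti, Peypouquet and Sorin [5] on Tikhonov-regularized subgradient flows.

**Theorem 2** *Let $A=\partial\varphi$, where $\varphi$ is proper, convex, lower semicontinuous and has a minimizer. Suppose that $\alpha_n\in(0,1)$, $\beta_n>0$ and $e_n\in H$ satisfy (C1), (C2), (E) and $\alpha_n/\beta_n\to0$. Then, for all $u,x_0\in H$, the sequence defined by (2) converges strongly to the minimizer of $\varphi$ nearest to $u$.*

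*Proof* Keep the notation $p,d,z_n,y_n,a_n$ from the proof of Theorem 1, and normalize $\min\varphi=0$. Put

$$\widetilde m(\lambda)=\inf_{y\in H}\left\{\|u-y\|^2+\lambda\varphi(y)\right\}\in[0,d^2].$$

This nondecreasing function tends to $d^2$ as $\lambda\to\infty$. Otherwise there would be $0<\rho<d$ and points $w_k$ with $\|u-w_k\|^2+k\varphi(w_k)\le\rho^2$. Since $\varphi$ is weakly lower semicontinuous, a weak cluster point of $\{w_k\}$ would be a minimizer within distance $\rho$ of $u$, which is impossible.

The subgradient inequality gives $\langle a_n,y_n-p\rangle\ge\varphi(y_n)$, so (3) yields $\|y_n-p\|^2\le\|z_n-p\|^2-2\beta_n\varphi(y_n)$. Inserting this in the first line of (4), we obtain

$$\|z_{n+1}-p\|^2\le(1-\alpha_n)\|z_n-p\|^2+\alpha_n\left[d^2-(1-\alpha_n)\widetilde m(2\beta_n/\alpha_n)\right].$$

Lemma 1 gives $z_n\to p$, and $x_n-z_n\to0$ exactly as in Theorem 1. □

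*Remark 3* In Example 1 we have $\alpha_n/\beta_n=c\beta_n\to0$. Hence Theorem 2 does not extend to all maximal monotone operators. A planar counterexample showing the corresponding distinction in continuous time is given in [5].
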